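\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The stationarity threshold of CHARME models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A CHARME model is a nonlinear AR-ARCH time series whose dynamics are drawn at each step from a finite family of experts. It is known to be stationary when the mean Lipschitz constant $c$ of the experts is below one. We determine how far this condition can be relaxed at order $p$. First, we prove that $\E\log(1+(S-1)/p)<0$ suffices, where $S$ is the Lipschitz constant of the active expert. This interpolates between the classical conditions $\E\log S<0$ and $\E S<1$, and for every $p$ it is the best criterion of the form $\E\psi(S)<0$ with $\psi(1)=0$ and $\psi'(1)=1$. Second, for constant volatility and any prescribed law of $S/c$, with positive values and variance $\sigma^2>0$, we prove that stationarity is guaranteed exactly up to
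\[
c=1+\frac{\sigma^2}{2p}+(1+o(1))\frac{\sigma^3\log p}{2\pi\,p^{3/2}},\qquad p\to\infty .
\]
The extremal examples are ReLU networks with one hidden neuron, whose lag weights have a Cauchy-type profile of width of order $\sqrt p$.
\end{abstract}

\maketitle

\section{Introduction}

Autoregressions with switching regimes describe series that alternate between calm and explosive phases, and their statistical theory starts from a stationarity theorem. For a recursion of order one, driven by independent identically distributed (iid) maps with Lipschitz constants $S_t$, the natural condition is $\E\log S_0<0$; see \cite{Elton,Nelson}. For recursions of higher order, a standard explicit condition is $\E S_0<1$; see \cite{DW}. When some regimes are explosive, the gap between a geometric and an arithmetic mean is wide. In this paper, we ask how much of this gap can be recovered at order $p$. We work with the conditional heteroscedastic autoregressive mixture of experts (CHARME), in the form studied by G\'omez Garc\'ia, Fadili and Chesneau \cite{GFC}.

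\subsection{The CHARME model}
Let $(E,\|\cdot\|)$ be a separable Banach space and write $[K]=\{1,\dots,K\}$. The CHARME($p$) model is
\begin{equation}\label{CHARME}
X_t=f_{R_t}(X_{t-1},\dots,X_{t-p})+g_{R_t}(X_{t-1},\dots,X_{t-p})\,\epsilon_t,\qquad t\in\ZZ,
\end{equation}
where
\begin{itemize}
\item the innovations $\epsilon_t$ are iid, integrable and centered, with values in $E$;
\item the regimes $R_t\in[K]$ are iid and independent of the innovations, with $\pi_k=\PP(R_0=k)>0$;
\item the experts $f_k:E^p\to E$ and $g_k:E^p\to\RR$ satisfy, with non-negative coefficients,
\[
\|f_k(x)-f_k(y)\|\le\sum_{i=1}^pa_i^{(k)}\|x_i-y_i\|,\qquad
|g_k(x)-g_k(y)|\le\sum_{i=1}^pb_i^{(k)}\|x_i-y_i\|.
\]
\end{itemize}
We set $A_k=\sum_ia_i^{(k)}$, $B_k=\sum_ib_i^{(k)}$ and
\begin{equation}\label{rows}
\alpha_{t,i}=a_i^{(R_t)}+b_i^{(R_t)}\|\epsilon_t\|,\qquad S_t=\sum_{i=1}^p\alpha_{t,i}=A_{R_t}+B_{R_t}\|\epsilon_t\|.
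\end{equation}
The model has \emph{constant volatility} if $g_k\equiv1$ for all $k$, in which case we take $B_k=0$.

By \cite[Theorem~3.1 and Corollary~3.1]{GFC}, a stationary solution exists, for finite or infinite $p$, as soon as
\begin{equation}\label{old}
c:=\E S_0=\sum_{k=1}^K\pi_k\big(A_k+B_k\E\|\epsilon_0\|\big)<1 .
\end{equation}
This condition involves only the totals $A_k$ and $B_k$, and not the way in which each expert distributes its total among the lags. For neural-network experts, the totals are bounded in \cite[Section~6.1]{GFC} in terms of the weight matrices. We study what can be deduced from the same data when $p$ is known.

\subsection{Contributions}
Our first result (Theorem~\ref{theo:crit}) replaces \eqref{old} by the weaker condition
\begin{equation}\label{new}
\E\,\psi_p(S_0)<0,\qquad\text{where}\quad\psi_p(x)=p\log\Big(1+\frac{x-1}{p}\Big).
\end{equation}
Observe that $\psi_1(x)=\log x$ and that $\psi_p(x)\uparrow x-1$ as $p\to\infty$. We then show, by examples with two experts, that for every $p$ the function $\psi_p$ cannot be lowered at any point, subject to the natural normalization at $x=1$ (Theorem~\ref{theo:opt}).

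Our main result (Theorem~\ref{theo:main}) concerns criteria of arbitrary form. We fix the $\pi_k$ and the ratios $A_k/c$, and we find a three-term expansion of the exact value of $c$ up to which every constant-volatility model of order $p$ is stationary. The lower bound holds for all lag weights, which may differ from one expert to another. The matching upper bound comes from an explicit family of neural networks. Thus the constant $1$ in \eqref{old} can be raised by about $\sigma^2/(2p)$, the explicit criterion already achieves this gain, and the remaining gain is of exact order $p^{-3/2}\log p$.

\subsection{Relation to prior work}
Geometric ergodicity of CHARME models whose innovations have a positive density is proved in \cite{Stockis}. Condition \eqref{old} is derived in \cite{GFC} from the theorem of Doukhan and Wintenberger \cite{DW}. For one given linear or threshold model, stationarity is governed by the sign of a Lyapunov exponent \cite{BP1,BP2,ClinePu}, which in general has no closed form. For GARCH models, Bougerol and Picard \cite{BP2} showed that the exponent is still negative on the boundary $c=1$, under mild assumptions. Our problem is to maximize this exponent over all lag weights.

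The closest explicit criterion that we know is the fractional moment condition of Douc, Roueff and Soulier \cite{DRS} for ARCH($\infty$) processes, which reads $\sum_i\E\alpha_{0,i}^m<1$ for some $m\in(0,1]$. It depends on the individual weights. It can be better than \eqref{new} when they are concentrated on a few lags, but it gives nothing beyond \eqref{old} when they are evenly spread over many lags. Gharavi and Anantharam \cite{GA} bound the exponent of given non-negative matrices by the value of a concave program. Moment conditions for random coefficient autoregressions are studied in \cite{MW}. In demography, Tuljapurkar's small-noise approximation \cite{Tulja,TGC} predicts a loss of growth proportional to the variance divided by the squared generation time. This suggests our term $\sigma^2/(2p)$, although that approximation concerns a fixed model with vanishing noise. To the best of our knowledge, the criterion \eqref{new}, its optimality and the expansion of the threshold are new.

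We borrow three ideas. The function $\psi_p$ is the kernel of the Hal\'asz--Sz\'ekely mean \cite{HS}, in the formulation of Bochi, Iommi and Ponce \cite{BIP}. The proof of \eqref{new} is a form of Morita's constrained annealing \cite{Morita}, with a multiplier that depends on the number of steps of a path. Finally, when the experts share their lag profile, the linear recursion below is that of a disordered pinning model, and we adapt the quadratic change of measure introduced for such models by Giacomin, Lacoin and Toninelli \cite{GLT}.

\subsection{Paper organization}
Section~\ref{sec:prelim} reduces the problem to a linear recursion and fixes notation. Section~\ref{sec:crit} states the explicit criterion, and Section~\ref{sec:opt} its optimality. Section~\ref{sec:main} gives the expansion of the threshold. The proofs are in Section~\ref{sec:proofs}, apart from two estimates on renewal sequences, which are in Appendix~\ref{app}.

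\section{Preliminaries}\label{sec:prelim}

\subsection{Paths and the Lyapunov exponent}
Let $\alpha=(\alpha_t)_{t\in\ZZ}$ be iid vectors in $[0,\infty)^p$ with integrable sums $S_t$. Define
\[
U_t=1\quad(t\le0),\qquad U_t=\sum_{i=1}^p\alpha_{t,i}U_{t-i}\quad(t\ge1).
\]
A \emph{path from $n\ge1$} is a sequence of integers $n=t_1>\dots>t_N\ge1>t_{N+1}$ whose steps $i_j=t_j-t_{j+1}$ belong to $[p]$. It \emph{visits} $t_1,\dots,t_N$, and its \emph{weight} is $\prod_{j\le N}\alpha_{t_j,i_j}$. Then $U_n$ is the total weight of the paths from $n$, and each of them has $n/p\le N\le n$.

The number $\bar U_n=\max_{0\le j<p}U_{n-j}$ is the $\ell^\infty$ operator norm of the product of the companion matrices with first rows $\alpha_n,\dots,\alpha_1$. By the Furstenberg--Kesten theorem \cite{FK},
\[
\gamma=\gamma(\alpha):=\lim_{n}n^{-1}\E\log\bar U_n\in[-\infty,\infty)
\]
exists and is the almost sure limit of $n^{-1}\log\bar U_n$. The steps of a path from $n$ add up to a number in $[n,n+p)$, so that
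\begin{equation}\label{tilt}
\gamma\big((e^{\lambda i}\alpha_{t,i})_{t,i}\big)=\gamma(\alpha)+\lambda,\qquad\lambda\in\RR .
\end{equation}

\subsection{Reduction to the linear recursion}
All our examples are real-valued models of the form
\begin{equation}\label{relu}
X_t=2+\max\Big(0,\sum_{i=1}^pa_i^{(R_t)}X_{t-i}\Big)+\epsilon_t,\qquad|\epsilon_t|\le1 .
\end{equation}
Each expert is a ReLU network with one hidden neuron. For such a network, the estimate of $A_k$ in \cite[Section~6.1]{GFC} is exact.

The next lemma is a version of classical results \cite{Elton,BP1}. For a causal Bernoulli shift $X$ of $(R_t,\epsilon_t)_t$, we denote by $X^*$ the process obtained when $(R_t,\epsilon_t)_{t\le0}$ is replaced by an independent copy.

\begin{lem}\label{lem:red}
Let $\alpha$ be given by \eqref{rows}.
\begin{enumerate}
\item[(i)] Suppose that $\sum_{n\ge1}\E U_n^m<\infty$ for some $m\in(0,1]$, which is the case if $\gamma<0$. Then \eqref{CHARME} has a unique strictly stationary solution. It is a causal Bernoulli shift, $\E\|X_0\|^m<\infty$, and $\E\|X_r-X_r^*\|^m\le2p\,\E\|X_0\|^m\,\E U_r^m$ for $r\ge1$.
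\item[(ii)] If $\gamma>0$ for the model \eqref{relu}, then it has no strictly stationary solution.
\end{enumerate}
\end{lem}

\subsection{Hal\'asz--Sz\'ekely means}
\begin{defi}[{\cite[Definition~2.3]{BIP}}]
The Hal\'asz--Sz\'ekely mean with parameter $1/p$ of an integrable random variable $S\ge0$ is
\[
\HS_p(S)=\exp\inf_{y>0}\big\{\log y+\E\,\psi_p(S/y)\big\}.
\]
\end{defi}
This mean is positively homogeneous, and $\HS_1$ is the geometric mean. Taking $y=\E S$ shows that $\HS_p(S)\le\E S$, with strict inequality unless $S$ is constant. Taking $y=1$ shows that \eqref{new} implies $\HS_p(S_0)<1$.

\subsection{Renewal sequences}
Given a probability vector $\nu$ on $[p]$, we denote by $I$ a random lag with law $\nu$, and we put $\mu=\E I$, $D=p-I$ and $d=\E D=p-\mu$. The renewal sequence of $\nu$ is defined by $u_n=0$ for $n<0$, $u_0=1$, and $u_n=\sum_i\nu_iu_{n-i}$ for $n\ge1$. Wald's identity gives
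\begin{equation}\label{wald}
u_0+\dots+u_{n-1}\ge n/\mu,\qquad n\ge1 .
\end{equation}

\section{Stationarity of CHARME models: An explicit criterion}\label{sec:crit}

\begin{theo}\label{theo:crit}
Consider the CHARME($p$) model \eqref{CHARME}. Assume \eqref{new} or, more generally, that $\HS_p(S_0)<1$. Then the following statements hold:
\begin{enumerate}
\item[(i)] there is a unique strictly stationary solution, and it is a causal Bernoulli shift, hence ergodic;
\item[(ii)] there are $m\in(0,1]$ and $y>0$ such that
\[
C_p(m,y):=y^{m/p}\,\E\Big(1+\frac{S_0/y-1}{p}\Big)^m<1 .
\]
For every such pair, $\E\|X_0\|^m<\infty$ and $\E\|X_r-X_r^*\|^m=O\big(r\,C_p(m,y)^r\big)$.
\end{enumerate}
\end{theo}

\begin{exa}
Take constant volatility, $(\pi_1,\pi_2)=(0.1,0.9)$ and $A_2=1/2$. Condition \eqref{old} requires $A_1<5.5$. Condition \eqref{new} reads $A_1<1+p\{(1-1/(2p))^{-9}-1\}$. It allows $A_1=25.6$ when $p=2$, and $A_1=8.9$ when $p=5$.
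\end{exa}

\begin{rem}\
\begin{enumerate}
\item The inequality $C_p(1,1)<1$ is exactly \eqref{old}. Beyond \eqref{old} the first moment may be lost, since a causal stationary solution of \eqref{relu} is positive and satisfies $\E X_0=2+c\,\E X_0$. Statement (ii) is the coupling bound that yields geometric $\tau$-dependence for the distance $\|x-x'\|^m$.
\item The proof applies to any recursion that is Lipschitz with iid coefficients $\alpha_t$ and has an integrable value at the origin. For instance, apply it to the squares of the ARCH($p$) process $X_t=(a_0+\sum_{i=1}^pa_iX_{t-i}^2)^{1/2}\epsilon_t$, with $\E\epsilon_0^2<\infty$. It gives stationarity whenever $\E\log(p-1+\epsilon_0^2\sum_{i=1}^pa_i)<\log p$. For $p=1$ this is Nelson's condition \cite{Nelson}.
\end{enumerate}
\end{rem}

\section{Stationarity of CHARME models: Optimality at every order}\label{sec:opt}

The conditions $\E\log S_0<0$, \eqref{old} and \eqref{new} all have the form $\E\psi(S_0)<0$ with $\psi(1)=0$ and $\psi'(1)=1$. The next theorem describes all the valid criteria of this form.

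\begin{theo}\label{theo:opt}
Let $p\ge1$, and let $\psi:(0,\infty)\to\RR$ be differentiable at $1$, with $\psi(1)=0$ and $\psi'(1)=1$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] every constant-volatility CHARME($p$) model with all $A_k>0$ and $\sum_k\pi_k\psi(A_k)<0$ has a strictly stationary solution;
\item[(ii)] $\psi(x)\ge\psi_p(x)$ for all $x>0$.
\end{enumerate}
If (ii) fails, then (i) fails for a model \eqref{relu} with two experts.
\end{theo}

\section{Stationarity of CHARME models: The exact threshold}\label{sec:main}

We now place no restriction on the form of the criterion. Fix $K$, the probabilities $\pi_k$, and numbers $w_k>0$ such that
\[
\sum_{k=1}^K\pi_kw_k=1\qquad\text{and}\qquad\sigma^2:=\sum_{k=1}^K\pi_k(w_k-1)^2>0 .
\]

\begin{defi}
The \emph{stationarity threshold} $c_p$ is the supremum of the numbers $c>0$ for which every constant-volatility CHARME($p$) model with regime probabilities $(\pi_k)$ and with $A_k\le cw_k$, $k\in[K]$, has a strictly stationary solution.
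\end{defi}

The result of \cite{GFC} says that $c_p\ge1$. Theorem~\ref{theo:crit} improves this to
\[
c_p\ \ge\ \frac1{\HS_p(w_{R_0})}\ \ge\ e^{-\E\psi_p(w_{R_0})}=1+\frac{\sigma^2}{2p}+O(p^{-2}).
\]

\begin{theo}\label{theo:main}
As $p\to\infty$,
\begin{equation}\label{main}
c_p=1+\frac{\sigma^2}{2p}+(1+o(1))\,\frac{\sigma^3\log p}{2\pi\,p^{3/2}} .
\end{equation}
The upper bound is achieved by models \eqref{relu} with $a_i^{(k)}=w_ke^{\lambda i}\nu_i$, where $\lambda=O(p^{-2})$ and
\begin{equation}\label{cauchy}
\nu_{p-j}=\frac{p+\ell}{p}\cdot\frac{\ell}{(\ell+j)(\ell+j+1)},\quad0\le j<p,\qquad\ell=\Big\lceil\frac{\sigma\sqrt p}{\pi}\Big\rceil .
\end{equation}
\end{theo}

\begin{coro}
We have $c_p>1$ for every $p$, and $c_p\downarrow1$. Hence the constant $1$ in the infinite-memory result \cite[Theorem~3.1]{GFC} cannot be increased, whichever $\pi_k$ and $w_k>0$ are prescribed.
\end{coro}

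\begin{rem}\
\begin{enumerate}
\item The following informal picture may help in reading the proof. Fluctuations of the regime stabilize the process. A lag profile $\nu$ with mean close to $p$ becomes unstable at about
\[
c=1+\frac{\sigma^2}{2p}\Big(1+\frac dp+\sigma^2V\Big),\qquad V=\sum_{n\ge1}\Big(u_n-\frac1\mu\Big)^2,
\]
provided that $V$ is small. Long lags make $d$ small, while dispersed lags make $V$ small. These aims conflict: for $d$ near $\sqrt p$, the product $dV$ is asymptotically at least $\log^2p/(4\pi^2)$. The profile \eqref{cauchy} attains this bound and balances the two terms.
\item The assumption $w_k>0$ is needed. If some $w_k$ vanishes, then $p$ consecutive visits to regime $k$ erase the past, and $c_p=\infty$.
\end{enumerate}
\end{rem}

\section{Proofs}\label{sec:proofs}

We use twice the following fact. If $Y\ge0$ is integrable and $\E\log Y<0$, then $\E Y^m<1$ for small $m>0$, because $(Y^m-1)/m\downarrow\log Y$ as $m\downarrow0$.

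\subsection{Proof of Lemma~\ref{lem:red}}
(i) If $\gamma<0$, then $\E\log\bar U_{n_0}<0$ for some $n_0$, so $\E\bar U_{n_0}^m<1$ for some $m\in(0,1]$. The sequence $\E\bar U_n^m$ is submultiplicative, and therefore it decays geometrically.

Let $U^{(s)}$ be defined as $U$, from the shifted vectors $(\alpha_{s+t})_t$. If $X$ and $X'$ both satisfy \eqref{CHARME} for $t>s$, then by induction
\begin{equation}\label{dom}
\|X_t-X_t'\|\le U^{(s)}_{t-s}\max_{0\le j<p}\|X_{s-j}-X'_{s-j}\|,\qquad t\ge s .
\end{equation}
Let $X^{(s)}$ vanish up to time $s$ and follow \eqref{CHARME} afterwards. For $s\le t$, \eqref{dom} gives
\[
\|X_t^{(s-1)}-X_t^{(s)}\|\le U^{(s)}_{t-s}\,\|f_{R_s}(0)+g_{R_s}(0)\epsilon_s\|,
\]
and the two factors are independent. Hence $\sum_{s\le t}\E\|X_t^{(s-1)}-X_t^{(s)}\|^m<\infty$. Since $m\le1$, the limit $X_t=\lim_{s\to-\infty}X_t^{(s)}$ exists almost surely and has a finite moment of order $m$. It is a causal Bernoulli shift, and it solves \eqref{CHARME} by continuity. If $X'$ is another stationary solution, the maximum in \eqref{dom} is tight and $U^{(s)}_{t-s}\to0$ in probability as $s\to-\infty$, so $X'=X$. The coupling bound is \eqref{dom} with $s=0$ and $X'=X^*$.

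(ii) Every solution of \eqref{relu} satisfies $X_t\ge1$ and $X_t\ge\sum_i\alpha_{t,i}X_{t-i}$. Hence $X_t\ge U_t$, and $\max_{0\le j<p}X_{n-j}\ge\bar U_n\to\infty$ almost surely. This excludes stationarity. \qed

\subsection{Proof of Theorem~\ref{theo:crit}}
Choose $y>0$ with $\log y+\E\psi_p(S_0/y)<0$. The fact above, applied to $Y=y^{1/p}(1+(S_0/y-1)/p)$, gives $m\in(0,1]$ with $C_p(m,y)<1$. Now fix any pair $(m,y)$ with this property. By Lemma~\ref{lem:red}(i), it suffices to prove that
\begin{equation}\label{Um}
\E U_n^m\le n\,C_p(m,y)^n,\qquad n\ge1 .
\end{equation}

For $\rho\in[0,1]$, put $\Phi(\rho)=y^{m\rho}\,\E(1-\rho+\rho S_0/y)^m$. This function is log-concave, $\Phi(0)=1$ and $\Phi(1/p)=C_p(m,y)<1$. Therefore $\Phi(\rho)\le C_p(m,y)$ for all $\rho\ge1/p$. Let $U_{n,N}$ be the total weight of the paths from $n$ with $N$ steps. Since $U_n^m\le\sum_{n/p\le N\le n}U_{n,N}^m$, inequality \eqref{Um} will follow from
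\begin{equation}\label{UnN}
\E U_{n,N}^m\le\Phi(N/n)^n .
\end{equation}

For $N=n$ this is clear, because $U_{n,n}\le S_1\cdots S_n$. For $N<n$, let $\rho=N/n$, $h_t=1-\rho+\rho S_t/y>0$ and $H=h_1\cdots h_n$. By independence, a path with steps $i_1,\dots,i_N$ contributes $(\E h_0^{m-1})^{n-N}\prod_j\E[\alpha_{0,i_j}h_0^{m-1}]$ to $\E[U_{n,N}H^{m-1}]$. We sum over all of $[p]^N$ and use the weighted inequality of arithmetic and geometric means:
\begin{align*}
\E[U_{n,N}H^{m-1}]&\le y^N\big(\E[(S_0/y)h_0^{m-1}]\big)^N\big(\E h_0^{m-1}\big)^{n-N}\\
&\le y^N\big(\rho\,\E[(S_0/y)h_0^{m-1}]+(1-\rho)\,\E h_0^{m-1}\big)^n=y^N(\E h_0^m)^n .
\end{align*}
By H\"older's inequality, $\E U_{n,N}^m\le(\E[U_{n,N}H^{m-1}])^m(\E H^m)^{1-m}\le y^{mN}(\E h_0^m)^n$. This is \eqref{UnN}. \qed

\subsection{Experts with a common lag profile}
The examples for Theorems~\ref{theo:opt} and~\ref{theo:main} rest on the same representation of $\gamma$. Let $\nu$ be a probability vector on $[p]$ with positive entries, and let $e_1,\dots,e_p$ be the canonical basis of $\RR^p$. Define a matrix $P$ by $Pe_1=\nu$ and $Pe_s=e_{s-1}$ for $s\ge2$. It is column-stochastic and primitive, its invariant probability vector is $x_*(s)=\PP(I\ge s)/\mu$, and
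\begin{equation}\label{Pn}
(P^ne_s)(1)=u_{n-s+1},\qquad n\ge0 .
\end{equation}

\begin{lem}\label{lem:chain}
Let $\alpha_{t,i}=S_t\nu_i$, where $S_t$ takes finitely many values, the least of which is $s_0>0$. Let $\omega$ have the law of $S_0-1$. There is a random probability vector $x\in\RR^p$, independent of $\omega$, such that, with $q=x(1)$ and $\zeta=\omega q/(1+\omega q)$:
\begin{enumerate}
\item[(a)] $Px+\zeta(\nu-Px)$ has the same law as $x$;
\item[(b)] $\gamma=\E\log(1+\omega q)$;
\item[(c)] $\max_sx(s)\le(1+1/s_0)\,\PP(I\ge p/2)^{-2}\max_i\nu_i$ almost surely.
\end{enumerate}
\end{lem}

\begin{proof}
For $t\ge0$ and $s\in[p]$, put
\[
y_t(s)=\sum_{i\ge s}\nu_iU_{t+s-i},\qquad M_t=\sum_{s=1}^py_t(s)=\sum_{j=0}^{p-1}\PP(I>j)\,U_{t-j},\qquad x_t=\frac{y_t}{M_t}.
\]
Write $\omega_t=S_t-1$. Since $U_{t+1}=S_{t+1}y_t(1)$, we have $y_{t+1}=Py_t+\omega_{t+1}y_t(1)\nu$. Hence
\[
M_{t+1}=M_t\big(1+\omega_{t+1}x_t(1)\big),\qquad x_{t+1}=\frac{Px_t+\omega_{t+1}x_t(1)\nu}{1+\omega_{t+1}x_t(1)} .
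\]
Thus $(x_t)$ is a Feller chain on the compact simplex. Take for the law of $x$ a weak limit point of the Ces\`aro averages of the laws of $x_t$. It is invariant, which is (a). Since $\nu_p\bar U_t\le M_t\le\mu\bar U_t$, we have $\gamma=\lim n^{-1}\E\log M_n$, which gives (b).

For (c), let $t\ge p$ and let $I'$ be an independent copy of $I$. Inserting $U_{t-j}\ge s_0\sum_i\nu_iU_{t-j-i}$ in the formula for $M_t$ yields $M_t\ge s_0\sum_{n=0}^{p-1}\PP(I\le n<I+I')U_{t-n}$. Consequently
\[
(1+1/s_0)M_t\ge\sum_{n=0}^{p-1}\PP(I+I'>n)\,U_{t-n}\ge\PP(I\ge p/2)^2\sum_{n=0}^{p-1}U_{t-n}.
\]
As $y_t(s)\le(\max_i\nu_i)\sum_{n=0}^{p-1}U_{t-n}$, the bound (c) holds for $x_t$, and it passes to the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:opt}}
Statement (ii) implies (i) by Theorem~\ref{theo:crit}. Conversely, suppose that $\psi(a)<b<\psi_p(a)$ for some $a>0$ and $b\in\RR$. Choose $\nu$ with positive entries and with $\mu$ so close to $p$ that $\mu\log(1+(a-1)/\mu)>b$. For small $\varepsilon>0$, consider \eqref{relu} with
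\[
(\pi_1,\pi_2)=(\varepsilon,1-\varepsilon),\qquad(A_1,A_2)=(a,1-b\varepsilon),\qquad a_i^{(k)}=A_k\nu_i .
\]
Then $\sum_k\pi_k\psi(A_k)=\varepsilon(\psi(a)-b)+o(\varepsilon)<0$. Let $x^\varepsilon$ be given by Lemma~\ref{lem:chain}, and let $q^\varepsilon=x^\varepsilon(1)$. By (b),
\[
\gamma/\varepsilon=\E\big[\log(1+(a-1)q^\varepsilon)-bq^\varepsilon\big]+O(\varepsilon).
\]
As $\varepsilon\to0$, the variable $\zeta$ tends to $0$ in probability. By (a), every weak limit point of the law of $x^\varepsilon$ is then invariant under $x\mapsto Px$. Since $P^nx\to x_*$ on the simplex, it follows that $q^\varepsilon\to1/\mu$ in probability. Therefore $\gamma/\varepsilon\to\log(1+(a-1)/\mu)-b/\mu>0$, and Lemma~\ref{lem:red}(ii) applies for small $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{theo:main}: the upper bound}
From now on $p$ is large, and we write
\[
W_t=w_{R_t},\qquad\omega_t=W_t-1,\qquad\delta_p=p^{-1/2}\log p .
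\]
The constants $C$, and the terms $O(\cdot)$ and $o(\cdot)$, depend only on $(\pi_k,w_k)_k$. In particular they are uniform in the lag weights. Formula \eqref{main} reads $c_p=1+\frac{\sigma^2}{2p}\big(1+(1+o(1))\sigma\delta_p/\pi\big)$.

Let $\nu$ be given by \eqref{cauchy}, and let $\gamma_0$ be the exponent of $\alpha_{t,i}=W_t\nu_i$. By Lemma~\ref{lem:upper},
\begin{equation}\label{three}
\frac dp\le(1+o(1))\frac{\sigma\delta_p}{2\pi},\qquad\sigma^2V\le(1+o(1))\frac{\sigma\delta_p}{2\pi},\qquad V_1\le Cp\log^2p,
\end{equation}
where $V=\sum_{n\ge1}(u_n-1/\mu)^2$ and $V_1=\sum_{n\ge1}n(u_n-1/\mu)^2$. Take $x$, $q$ and $\zeta$ from Lemma~\ref{lem:chain}. Since $\max_i\nu_i\le2/\ell$ and $\PP(I\ge p/2)\to1$, we have $\max_sx(s)\le Cp^{-1/2}$. As $\E\omega=0$, it follows that
\begin{equation}\label{zeta}
|\E[\zeta\mid x]|\le Cq^2,\qquad\E[\zeta^2\mid x]\le\sigma^2(1+Cp^{-1/2})\,q^2,
\end{equation}
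and
\begin{equation}\label{g0}
0\le-\gamma_0\le\tfrac12\sigma^2(1+Cp^{-1/2})\,\E q^2 .
\end{equation}
We estimate $\E q^2$ by applying the invariance (a) to three test functions.

\smallskip
\emph{Step 1: the mean of $q$.} The linear form $\Lambda(x)=\sum_ssx(s)$ satisfies $\Lambda(Px)=\Lambda(x)-1+\mu q$. Invariance gives $\mu\E q-1=-\E[\zeta\Lambda(\nu-Px)]$, which is at most $Cp\,\E q^2$ by \eqref{zeta}. With $J=\E(q-1/\mu)^2$, we obtain
\begin{equation}\label{q2}
\E q^2=J+\frac{2\mu\E q-1}{\mu^2}\le J+\frac1{\mu^2}+\frac Cp\,\E q^2 .
\end{equation}

\emph{Step 2: two quadratic forms.} On the vectors $z\in\RR^p$ with zero sum, define the Hilbert seminorms
\[
|z|_0^2=\sum_{n\ge0}\big((P^nz)(1)\big)^2,\qquad|z|_1^2=\sum_{n\ge0}(n+1)\big((P^nz)(1)\big)^2 .
\]
They are finite because $P$ is primitive, and they satisfy
\[
|z|_0^2-|Pz|_0^2=z(1)^2,\qquad|z|_1^2-|Pz|_1^2=|z|_0^2 .
\]
Let $z=x-x_*$ and $z_\nu=\nu-x_*$. By (a), the vector $Pz+\zeta(z_\nu-Pz)$ has the law of $z$. Hence, for $j=0,1$,
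\begin{equation}\label{inv}
\E\big[|z|_j^2-|Pz|_j^2\big]=\E\big[2\zeta\langle Pz,z_\nu-Pz\rangle_j+\zeta^2|z_\nu-Pz|_j^2\big].
\end{equation}

By \eqref{Pn} and \eqref{three}, we have $|e_s-x_*|_1^2\le p^2/\mu^2+p(1+V)+V_1\le Cp\log^2p$ for all $s$. By convexity, the same bound holds for $|Pz|_1^2$ and $|z_\nu|_1^2$. So \eqref{inv} with $j=1$, together with \eqref{zeta}, gives
\begin{equation}\label{z0mean}
\E|z|_0^2\le Cp\log^2p\ \E q^2 .
\end{equation}
We also need an almost sure bound. In $(P^nz)(1)=\sum_sx(s)(u_{n-s+1}-1/\mu)$, we separate the contribution of $u_0=1$ and apply Minkowski's inequality to the rest. This yields
\begin{equation}\label{z0sup}
|z|_0\le\Big(\sum_sx(s)^2\Big)^{1/2}+\Big(V+\frac p{\mu^2}\Big)^{1/2}\le C\delta_p^{1/2}.
\end{equation}

\emph{Step 3: the fluctuations of $q$.} We use \eqref{inv} with $j=0$, whose left-hand side is $J$. We have $|z_\nu|_0^2=V$, $|Pz|_0\le|z|_0$ and $\sqrt V|z|_0\le V/\log p+|z|_0^2\log p$. Thus \eqref{zeta} gives
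\[
J\le(1+o(1))\,\sigma^2V\,\E q^2+C\log p\ \E\big[q^2|z|_0^2\big].
\]
Since $q^2\le2(q-1/\mu)^2+2/\mu^2$, the bounds \eqref{z0sup} and \eqref{z0mean} show that the last term is at most
\[
C\delta_p\log p\ J+Cp^{-1}\log^3p\ \E q^2=o(1)\,J+o(\delta_p)\,\E q^2 .
\]
By \eqref{three}, we get $J\le(1+o(1))\frac{\sigma\delta_p}{2\pi}\E q^2$. Inserting this in \eqref{q2}, and the result in \eqref{g0}, we arrive at
\begin{equation}\label{g0final}
0\le-\gamma_0\le\frac{\sigma^2}{2\mu^2}\Big(1+(1+o(1))\frac{\sigma\delta_p}{2\pi}\Big).
\end{equation}

\emph{Step 4: the example.} Let $\lambda=-\gamma_0+p^{-3}=O(p^{-2})$ and $a_i^{(k)}=w_ke^{\lambda i}\nu_i$. By \eqref{tilt}, the exponent of these weights is $p^{-3}>0$, so \eqref{relu} has no stationary solution. Here $A_k=cw_k$, where
\[
c=\sum_i\nu_ie^{\lambda i}=1+\lambda\mu+O(p^{-2})\le1+\frac{\sigma^2}{2p}\Big(1+(1+o(1))\frac{\sigma\delta_p}{\pi}\Big),
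\]
by \eqref{g0final} and the bound on $d=p-\mu$ in \eqref{three}. Since $c_p\le c$, the upper bound follows. \qed

\subsection{Proof of Theorem~\ref{theo:main}: the lower bound}
We start with a change of measure inequality.

\begin{lem}\label{lem:com}
Let $\alpha_t$ be a function of $R_t$, let $T\ge p$, and let $H>0$ be a function of $R_1,\dots,R_T$. Then
\[
T\gamma\le\log\max_{T-p<n\le T}\E[HU_n]-\E\log H .
\]
\end{lem}

\begin{proof}
Denote the maximum by $M$. Cut time into blocks of length $T$. Let $\Pi_j$ be the product of the companion matrices over the $j$-th block, and $H_j$ the corresponding copy of $H$. The non-negative matrices $H_j\Pi_j$ are iid, and the row sums of their mean are at most $M$. Hence $\E[H_1\cdots H_j\bar U_{jT}]\le pM^j$. By Jensen's inequality, $\E\log\bar U_{jT}+j\,\E\log H\le\log(pM^j)$. Divide by $j$ and let $j\to\infty$.
\end{proof}

Fix $\eta\in(0,1)$ and set
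\begin{equation}\label{cdef}
c=1+\frac{\sigma^2}{2p}\Big(1+(1-\eta)\frac{\sigma\delta_p}{\pi}\Big).
\end{equation}
Let $\alpha_{t,i}=a_i^{(R_t)}$ be any weights with $A_k\le cw_k$. Increasing them if necessary, we may assume that $S_t=cW_t$. By Lemma~\ref{lem:red}(i), it suffices to prove that $\gamma<0$ once $p$ exceeds a bound independent of the weights. Let $\bar\mu=c^{-1}\sum_ii\,\E\alpha_{0,i}$ be the mean lag.

\smallskip
\emph{Step 1: short lags.} Suppose that $\bar\mu<p/2$. Put $h_t=1-2\omega_t/p$, which is positive with mean one, and $\lambda_0=5\sigma^2/(2p^2)$. Then
\[
\sum_i\E[h_0\alpha_{0,i}]e^{\lambda_0i}=c\Big(1-\frac{2\sigma^2}p\Big)+\lambda_0\bar\mu+O(p^{-2})\le1+\Big(\frac12-2+\frac54+o(1)\Big)\frac{\sigma^2}p\le1 .
\]
The numbers $\E[h_1\cdots h_nU_n]$ equal $1$ for $n\le0$ and satisfy the linear recursion with coefficients $\E[h_0\alpha_{0,i}]$. By induction they are at most $e^{-\lambda_0n}$. We apply Lemma~\ref{lem:com} with $H=h_1\cdots h_T$ and let $T\to\infty$. This gives
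\[
\gamma\le-\lambda_0-\E\log h_0=-\frac{\sigma^2}{2p^2}+O(p^{-3})<0 .
\]

\emph{Step 2: normalization.} Suppose from now on that $\bar\mu\ge p/2$. Let $\lambda>0$ be such that the numbers $\nu_i=e^{-\lambda i}\E\alpha_{0,i}$ add up to one. The symbols $\mu$, $d$ and $u_n$ now refer to this $\nu$. By convexity, $e^{-\lambda i}\le1-(i/p)(1-e^{-\lambda p})$, whence $1-e^{-\lambda p}\le2(1-1/c)$. Thus $\lambda=O(p^{-2})$ and $\mu\ge p/3$.

Let $\tilde\alpha_{t,i}=e^{-\lambda i}\alpha_{t,i}$, and define $\tilde U$ and $\tilde\gamma$ accordingly. Since $c=\sum_i\nu_ie^{\lambda i}\ge1+\lambda\mu$, identity \eqref{tilt} gives
\begin{equation}\label{mugamma}
\mu\gamma\le c-1+\mu\tilde\gamma .
\end{equation}
Put $\beta_i=\E[\omega_0\tilde\alpha_{0,i}]$ and $v_n=\sum_i\beta_iu_{n-i}$. Then $|\beta_i|\le C\nu_i$ and $\beta:=\sum_i\beta_i=\sigma^2+O(1/p)$.

\smallskip
\emph{Step 3: the test function.} Let $T=\lceil p^{3/2}\rceil$, $L=\lceil p^{3/2}/\log p\rceil$ and $d_0=\sqrt{p\log p}$. Define
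\[
V_0=\frac{(1-\eta)\log^2p}{4\pi^2(d+d_0)}\quad\text{if }d\le\sqrt p\log^2p,\qquad V_0=0\quad\text{otherwise}.
\]
In both cases $V_0\le p^{-1/2}\log^{3/2}p$, and by Lemma~\ref{lem:lower} we have $\sum_{j=1}^Lv_j^2\ge\sigma^4V_0$ for large $p$. A suitable multiple $(\kappa_j)_{j\le L}$ of $(v_j)_{j\le L}$ therefore satisfies
\[
\sum_{j=1}^L\kappa_j^2=V_0,\qquad\sum_{j=1}^L\kappa_jv_j\ge\sigma^2V_0 .
\]
We set
\[
G_1=\frac1\mu\sum_{t=1}^T\omega_t,\qquad G_2=\frac1\mu\sum_{t=L+1}^T\sum_{j=1}^L\kappa_j\omega_t\omega_{t-j},\qquad G=G_1+G_2,
\]
and $H=1-G+G^4$, which is at least $1/2$.

For martingale differences $\xi_t$, the inequalities of Burkholder and Minkowski give $\|\sum_t\xi_t\|_4^2\le C\sum_t\|\xi_t\|_4^2$. Applying this once or twice, we obtain, for independent centered variables $\omega_t'$ bounded by a constant,
\begin{equation}\label{chaos}
\Big\|\sum_tr_t\omega'_t\Big\|_4^2\le C\sum_tr_t^2,\qquad\Big\|\sum_{s<t}r_{st}\omega'_s\omega'_t\Big\|_4^2\le C\sum_{s<t}r_{st}^2 .
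\end{equation}

\emph{Step 4: the term $\E\log H$.} We have $\E G=0$ and, by orthogonality, $\E G^2\le\sigma^2T\mu^{-2}(1+\sigma^2V_0)$. By \eqref{chaos}, $\|G_1\|_4\le Cp^{-1/4}$ and $\|G_2\|_4\le Cp^{-1/2}\log^{3/4}p$. Moreover $\E G_1^3=T\mu^{-3}\E\omega_0^3=O(p^{-3/2})$. H\"older's inequality then gives $\E G^3=O(p^{-1}\log^{3/4}p)$ and $\E G^4=O(p^{-1})$. Both are $o(T\mu^{-2}\delta_p)$, because $T\mu^{-2}\delta_p\ge p^{-1}\log p$. For all real $s$, we have $-\log(1-s+s^4)\le s+s^2/2+s^3/3+Cs^4$. Hence
\begin{equation}\label{cost}
-\E\log H\le\frac{\sigma^2T}{2\mu^2}\big(1+\sigma^2V_0+o(\delta_p)\big).
\end{equation}

\emph{Step 5: the term $\E[H\tilde U_n]$.} Fix $n\in(T-p,T]$. Consider the pairs made of a path from $n$ and a value of $(R_1,\dots,R_T)$. Give each pair the probability of that value multiplied by the $\tilde\alpha$-weight of the path. As $\E\tilde U_n=1$, this defines a probability $\QQ$, and $\E[H\tilde U_n]=\E_\QQ H$. Under $\QQ$, the path has iid steps with law $\nu$ until it leaves $[1,\infty)$. Given the path, the $\omega_t$ are independent, and they are centered at the unvisited sites. Summing over paths, we find, for $1\le t\le T$ and $1\le j<t$,
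\[
\E_\QQ\,\omega_t=\beta u_{n-t},\qquad\E_\QQ[\omega_t\omega_{t-j}]=u_{n-t}\sum_i\beta_iu_{j-i}\,\beta=\beta u_{n-t}v_j .
\]
We use \eqref{wald}, and the fact that $p/T$ and $V_0L/T$ are $o(\delta_p)$, to get
\begin{equation}\label{QG}
\E_\QQ G\ge\frac\beta{\mu^2}\big(T-p+(T-p-L)\sigma^2V_0\big)=\frac{\sigma^2T}{\mu^2}\big(1+\sigma^2V_0+o(\delta_p)\big).
\end{equation}

Next we bound $\E_\QQ G^4$. Condition on the path, let $N$ be its number of steps, and write $\omega_t=\omega_t'+m_t$, where $m_t$ is the conditional mean. The $m_t$ are bounded, and at most $N$ of them are non-zero. By \eqref{chaos}, the conditional $\mathbb L^4$ norm of $\mu G_1$ is at most $C(\sqrt T+N)$. In $\mu G_2$, the parts of degree two, one and zero in $\omega'$ have conditional norms at most $C\sqrt{TV_0}$, $CN\sqrt{V_0}$ and $CN^{3/2}\sqrt{V_0}$, the last by the Cauchy--Schwarz inequality. Since $V_0\le1$,
\[
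\E_\QQ G^4\le Cp^{-4}\big(T^2+\E_\QQ N^6\big).
\]
As $\mu\ge p/3$, each step is at least $p/6$ with probability at least $1/6$. So $N$ is dominated by a sum of $\lceil6T/p\rceil$ geometric variables with parameter $1/6$, and $\E_\QQ N^6\le Cp^3$. Thus $\E_\QQ G^4=O(p^{-1})$. With \eqref{QG}, we obtain
\begin{equation}\label{gain}
\log\E[H\tilde U_n]\le-\E_\QQ G+\E_\QQ G^4\le-\frac{\sigma^2T}{\mu^2}\big(1+\sigma^2V_0+o(\delta_p)\big).
\end{equation}

\emph{Step 6: conclusion.} Lemma~\ref{lem:com}, \eqref{cost} and \eqref{gain} give $\tilde\gamma\le-\frac{\sigma^2}{2\mu^2}(1+\sigma^2V_0+o(\delta_p))$. Since $1/\mu\ge(1+d/p)/p$, it follows from \eqref{cdef} and \eqref{mugamma} that
\[
\mu\gamma\le\frac{\sigma^2}{2p}\Big((1-\eta)\frac{\sigma\delta_p}\pi-\frac dp-\sigma^2V_0+o(\delta_p)\Big).
\]
If $d>\sqrt p\log^2p$, then $d/p>\delta_p\log p$ and the right-hand side is negative. Otherwise, the inequality of arithmetic and geometric means yields
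\[
\frac{d+d_0}p+\sigma^2V_0\ge\sqrt{1-\eta}\ \frac{\sigma\delta_p}{\pi}.
\]
As $d_0/p=o(\delta_p)$ and $\sqrt{1-\eta}>1-\eta$, we have $\gamma<0$ again. Hence $c_p\ge c$ for all large $p$. Since $\eta$ is arbitrary, the theorem is proved. \qed

\appendix
\section{Two estimates on renewal sequences}\label{app}

The first lemma shows that lags close to $p$ force a large renewal sequence in $\ell^2$. The second shows that the profile \eqref{cauchy} is asymptotically extremal.

\begin{lem}\label{lem:lower}
Fix $C_0\ge1$. Let $\nu$ be a probability vector on $[p]$ with $d\le\sqrt p\log^2p$. Let $|\beta_j|\le C_0\nu_j$ and $\beta=\sum_j\beta_j\ge1/C_0$, and put $v_n=\sum_j\beta_ju_{n-j}$. With $L=\lceil p^{3/2}/\log p\rceil$ and $d_0=\sqrt{p\log p}$, we have, uniformly in $\nu$ and $(\beta_j)$,
\[
\sum_{n=1}^Lv_n^2\ge(1-o(1))\,\frac{\beta^2\log^2p}{4\pi^2(d+d_0)} .
\]
\end{lem}

\begin{proof}
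Let $\varrho=p^{-3/2}\log^3p$. Since $|v_n|\le C_0$ and $\varrho L\ge\log^2p$, we have $\sum_{n>L}e^{-2\varrho n}v_n^2=o(1/p)$, which is negligible against the claimed bound. It therefore suffices to bound from below
\[
\Sigma:=\sum_{n\ge1}e^{-2\varrho n}v_n^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\chi(\theta)|^2}{|1-\phi(\theta)|^2}\,d\theta,
\]
where $\phi(\theta)=\sum_j\nu_je^{(\ii\theta-\varrho)j}$ and $\chi(\theta)=\sum_j\beta_je^{(\ii\theta-\varrho)j}$.

Let $\theta_0=p^{-1/2}\log^{-3}p$ and $\Delta(\theta)=\max(0,1-|\theta|/\theta_0)$. For $|\theta|\le\theta_0$, we have $|e^{-\ii p\theta}\chi(\theta)-\beta|\le C_0(\varrho p+d\theta_0)=o(1)$. The functions $\Delta$ and $\phi$ have non-negative Fourier coefficients, so $\int\Delta\,\phi^j\bar\phi^{j'}\ge0$ for all $j,j'\ge0$. We expand $|1-\phi|^{-2}=\sum_{j,j'}\phi^j\bar\phi^{j'}$ and keep only the terms with $j=j'$. This gives
\[
\Sigma\ge(1-o(1))\frac{\beta^2}{2\pi}\int_{-\pi}^\pi\frac{\Delta\,d\theta}{1-|\phi|^2}\ge(1-o(1))\frac{\beta^2}{\pi}\int_{\theta_1}^{\theta_2}\frac{d\theta}{1-|\phi|^2},
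\]
where $\theta_1=p^{-1}\log^3p$ and $\theta_2=\theta_0/\log p$. Now
\[
1-|\phi|^2\le2\big(1-\operatorname{Re}(e^{-\ii p\theta}\phi)\big)\le2\,\E(1-\cos\theta D)+2\varrho p .
\]
Since $\int_0^\infty(1-\cos s)s^{-2}ds=\pi/2$, we deduce that
\[
\int_{\theta_1}^{\theta_2}\frac{1-|\phi|^2}{\theta^2}\,d\theta\le\pi d+\frac{2\varrho p}{\theta_1}=\pi d+2\sqrt p\le\pi(d+d_0).
\]
By the Cauchy--Schwarz inequality, $\int_{\theta_1}^{\theta_2}(1-|\phi|^2)^{-1}d\theta\ge\log^2(\theta_2/\theta_1)/(\pi(d+d_0))$. Finally, $\log(\theta_2/\theta_1)\sim\frac12\log p$.
\end{proof}

\begin{lem}\label{lem:upper}
For the profile \eqref{cauchy}, we have $d\le(\frac12+o(1))\,\ell\log p$ and
\[
V=\sum_{n\ge1}\Big(u_n-\frac1\mu\Big)^2\le(1+o(1))\frac{\log p}{2\pi^2\ell},\qquad V_1=\sum_{n\ge1}n\Big(u_n-\frac1\mu\Big)^2\le Cp\log^2p .
\]
\end{lem}

\begin{proof}
We have $\PP(D\ge j)\le(1+\ell/p)\,\ell/(\ell+j)$. Summing over $1\le j<p$ gives the bound on $d$. In particular $\mu\ge p/2$.

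Next, $\min_i\nu_i\ge\ell/(2p^2)$, so $\nu\ge\frac\ell{4p}x_*$ entrywise. Hence $P^pe_s=P^{p-s}\nu\ge\frac\ell{4p}x_*$ for every $s$. This is Doeblin's condition, and with \eqref{Pn} it gives $|u_n-1/\mu|\le(1-\frac\ell{4p})^{\lfloor n/p\rfloor}$. For $C$ large, the terms with $n>Cp^{3/2}\log p$ thus contribute at most $1$ to $V_1$. So $V_1\le1+Cp^{3/2}(\log p)V$, and it remains to prove the bound on $V$.

\smallskip
\emph{Step 1: Fourier representation.} Let $\phi(\theta)=\E e^{\ii\theta I}$. Then $V=\frac1\pi\int_0^\pi|\hat u|^2$, where
\[
\hat u(\theta)=\sum_{n\ge1}\Big(u_n-\frac1\mu\Big)e^{\ii n\theta}=\frac{\phi}{1-\phi}-\frac{e^{\ii\theta}}{\mu(1-e^{\ii\theta})}.
\]
We have $1-\phi=\mu(1-e^{\ii\theta})\phi_*$, where $\phi_*=\sum_sx_*(s)e^{\ii(s-1)\theta}$ satisfies $|1-\phi_*|\le p|1-e^{\ii\theta}|$. Thus
\[
\hat u=\frac{1-\phi_*}{\mu(1-e^{\ii\theta})\phi_*}-1+\frac1\mu
\]
is bounded by $5$ on $(0,1/(2p)]$. On $[1/(2p),\pi]$, the integral of $|\mu(1-e^{\ii\theta})|^{-2}$ is $O(1/p)$. As $1/p=o(\log p/\ell)$, it suffices to prove that
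\begin{equation}\label{goal}
\int_{1/(2p)}^\pi F\,\Gamma\,d\theta\le(1+o(1))\frac{\log p}{2\pi\ell},\qquad F=\frac{|\phi|^2}{1-|\phi|^2},\quad\Gamma=\frac{1-|\phi|^2}{|1-\phi|^2}.
\end{equation}

\emph{Step 2: local averages of $\Gamma$.} The formula for $\hat u$ shows that
\[
\Gamma=1+2\operatorname{Re}\frac\phi{1-\phi}=\sum_{n\in\ZZ}\Big(u_{|n|}-\frac1\mu\Big)e^{\ii n\theta}.
\]
Let $\mathcal K$ be the Fej\'er kernel of degree $\lfloor p/2\rfloor$, normalized as a probability density on the circle. In $\mathcal K*\Gamma$, the terms $-1/\mu$ add up to a negative multiple of $\mathcal K$. Therefore, everywhere on the circle,
\[
\mathcal K*\Gamma\le1+2\sum_{1\le n\le p/2}u_n\le1+2\sum_{j\ge1}\PP(I\le p/2)^j=1+o(1).
\]
With $h=\sqrt{\log p}/p$, the mass of $\mathcal K$ on $[-h,h]$ is $1-o(1)$. Since $\Gamma\ge0$, integrating $\mathcal K*\Gamma$ over $[-h,a+h]$ gives $\int_0^a\Gamma\le(1+o(1))(a+2h)$, uniformly in $a\in(0,\pi]$. Integrating over level sets, we obtain, for every non-increasing function $\bar F\ge0$,
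\begin{equation}\label{layer}
\int_0^\pi\bar F\,\Gamma\,d\theta\le(1+o(1))\Big(\int_0^\pi\bar F\,d\theta+2h\bar F(0)\Big).
\end{equation}

\emph{Step 3: bounds on $\phi$.} Put $\theta_3=p^{-1}\log p$ and $\theta_4=\ell^{-1}\log^{-3}p$. We claim that
\begin{align}
|\phi|&\le C/(\ell\theta)&&\text{on }(0,\pi],\label{fa}\\
1-|\phi|^2&\ge C^{-1}\min(1,\ell\theta)&&\text{on }[1/(2p),\pi],\label{fb}\\
1-|\phi|^2&\ge(1-o(1))\,\pi\ell\theta&&\text{uniformly on }[\theta_3,\theta_4].\label{fc}
\end{align}
The masses $\PP(D=j)$ decrease from $\PP(D=0)\le2/\ell$, so \eqref{fa} follows by Abel summation.

For \eqref{fb}, write $1-|\phi|^2=\E[1-\cos\theta(D-D')]$, where $D'$ is an independent copy of $D$. For $1\le j\le p/2$,
\[
\PP(D-D'=j)\ge\PP(D'\le\ell)\,\PP(D=j+\ell)\ge C^{-1}\ell/(\ell+j)^2 .
\]
If $\theta\le1/\ell$, the integers $j\in[1/(8\theta),1/(4\theta)]$ contribute at least $C^{-1}\ell\theta$. If $\theta>1/\ell$, the integers $j\le4\ell$ contribute at least $C^{-1}$, because $\sum_{j=1}^{4\ell}\cos j\theta\le1/\sin(\theta/2)\le\pi\ell$.

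For \eqref{fc}, write $1-|\phi|^2=2\E(1-\cos\theta D)-|1-\E e^{\ii\theta D}|^2$. The last term is at most $d^2\theta^2=o(\ell\theta)$. Fix $0<a<b$. The integers $j\in[a/\theta,b/\theta]$ satisfy $\ell=o(j)$ and $j=o(p)$ uniformly, so that $\PP(D=j)=(1+o(1))\ell/j^2$. Their contribution to $\E(1-\cos\theta D)$ is a Riemann sum, equal to $(1+o(1))\,\ell\theta\int_a^b(1-\cos s)s^{-2}ds$. Letting $a\to0$ and $b\to\infty$ proves \eqref{fc}.

\smallskip
\emph{Step 4: conclusion.} Let $\bar F(\theta)$ be the supremum of $F$ over $[\max(\theta,1/(2p)),\pi]$. By \eqref{fa} and \eqref{fb},
\[
\bar F(\theta)\le C\min\big(p/\ell,\ (\ell\theta)^{-1},\ (\ell\theta)^{-2}\big).
\]
Together with \eqref{fc}, this gives $\bar F(\theta)\le(1+o(1))/(\pi\ell\theta)$ on $[\theta_3,\theta_4/\log p]$. This interval contributes at most $(1+o(1))\log p/(2\pi\ell)$ to $\int_0^\pi\bar F$, and its complement contributes $O(\ell^{-1}\log\log p)$. Moreover $h\bar F(0)=O(\ell^{-1}\sqrt{\log p})$. Hence \eqref{layer} implies \eqref{goal}.
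\end{proof}

\begin{thebibliography}{99}

\bibitem{BIP} J.~Bochi, G.~Iommi and M.~Ponce. The Hal\'asz--Sz\'ekely barycenter. arXiv:2103.05182, 2021.

\bibitem{BP2} P.~Bougerol and N.~Picard. Stationarity of GARCH processes and of some nonnegative time series. \emph{J. Econometrics}, 52:115--127, 1992.

\bibitem{BP1} P.~Bougerol and N.~Picard. Strict stationarity of generalized autoregressive processes. \emph{Ann. Probab.}, 20:1714--1730, 1992.

\bibitem{ClinePu} D.~B.~H. Cline and H.-M.~H. Pu. Stability and the Lyapounov exponent of threshold AR-ARCH models. \emph{Ann. Appl. Probab.}, 14:1920--1949, 2004.

\bibitem{DRS} R.~Douc, F.~Roueff and P.~Soulier. On the existence of some ARCH($\infty$) processes. \emph{Stochastic Process. Appl.}, 118:755--761, 2008.

\bibitem{DW} P.~Doukhan and O.~Wintenberger. Weakly dependent chains with infinite memory. \emph{Stochastic Process. Appl.}, 118:1997--2013, 2008.

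\bibitem{Elton} J.~H. Elton. A multiplicative ergodic theorem for Lipschitz maps. \emph{Stochastic Process. Appl.}, 34:39--47, 1990.

\bibitem{FK} H.~Furstenberg and H.~Kesten. Products of random matrices. \emph{Ann. Math. Statist.}, 31:457--469, 1960.

\bibitem{GA} R.~Gharavi and V.~Anantharam. An upper bound for the largest Lyapunov exponent of a Markovian product of nonnegative matrices. \emph{Theoret. Comput. Sci.}, 332:543--557, 2005.

\bibitem{GLT} G.~Giacomin, H.~Lacoin and F.~L. Toninelli. Marginal relevance of disorder for pinning models. \emph{Comm. Pure Appl. Math.}, 63:233--265, 2010.

\bibitem{GFC} J.~G. G\'omez Garc\'ia, J.~Fadili and C.~Chesneau. Learning CHARME models with neural networks. arXiv:2002.03237, 2020.

\bibitem{HS} G.~Hal\'asz and G.~J. Sz\'ekely. On the elementary symmetric polynomials of independent random variables. \emph{Acta Math. Acad. Sci. Hungar.}, 28:397--400, 1976.

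\bibitem{MW} P.~Maillard and O.~Wintenberger. Moment conditions for random coefficient AR($\infty$) under non-negativity assumptions. arXiv:2207.07069, 2022.

\bibitem{Morita} T.~Morita. Statistical mechanics of quenched solid solutions with application to magnetically dilute alloys. \emph{J. Math. Phys.}, 5:1401--1405, 1964.

\bibitem{Nelson} D.~B. Nelson. Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory}, 6:318--334, 1990.

\bibitem{Stockis} J.-P. Stockis, J.~Franke and J.~Tadjuidje Kamgaing. On geometric ergodicity of CHARME models. \emph{J. Time Series Anal.}, 31:141--152, 2010.

\bibitem{Tulja} S.~D. Tuljapurkar. Population dynamics in variable environments. III. Evolutionary dynamics of $r$-selection. \emph{Theoret. Population Biol.}, 21:141--165, 1982.

\bibitem{TGC} S.~Tuljapurkar, J.-M. Gaillard and T.~Coulson. From stochastic environments to life histories and back. \emph{Phil. Trans. R. Soc. B}, 364:1499--1509, 2009.

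\end{thebibliography}

\end{document}
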